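# A SHORT PROOF OF FENCHEL–ROCKAFELLAR DUALITY UNDER THE ATTOUCH–BREZIS CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of strong duality for the problem $\inf\{f(x)+g(Ax)\}$, where $f$ and $g$ are proper, lower semicontinuous convex functions on real Banach spaces, $A$ is a continuous linear operator, and $\operatorname{dom}g-A\operatorname{dom}f$ generates a cone that is a closed subspace. Only the theorems of Baire and Hahn–Banach are assumed. The simplification is to use the ball supplied by Baire's theorem wherever it happens to lie, without moving it to the origin. The argument extends to Fréchet spaces.

**Key words.** constraint qualifications, Fenchel duality, intrinsic core, Baire category

**AMS(MOS) subject classifications.** 46N10, 49N15, 90C25, 90C48

## 1. Introduction.

The subject of this note is the main duality theorem of Gowda and Teboulle [4, Thm. 3.5]. For lower semicontinuous convex programs in Banach spaces, it guarantees a zero duality gap and dual attainment under a constraint qualification stated in terms of the intrinsic core. The case of the identity operator is due to Attouch and Brezis [1].

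The proof in [4] reduces the theorem to Robinson's refinement [9] of a result of Rockafellar [10], which carries the analytic difficulty. Direct proofs are also known; see [2], [11]–[14]. The shortest of those known to us show that the optimal value is bounded above for all perturbations in a neighborhood of the origin, and then turn this bound into a multiplier. We observe that the work of reaching the origin can be left out. A bound on an arbitrary ball is quicker to obtain, and it already allows a separation argument. The tools are classical, and what is offered here is a shorter proof of a known theorem.

In § 2 we fix the notation and state the constraint qualification. In § 3 we prove the theorem for Banach spaces, compare the proof with earlier ones, and then treat Fréchet spaces.

## 2. The constraint qualification.

Let $X$ and $Y$ be real locally convex spaces, let $A:X\to Y$ be continuous and linear, and let $f:X\to(-\infty,+\infty]$ and $g:Y\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex. The primal and dual problems are

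$$\text{(P)}\qquad \inf_{x\in X}\{f(x)+g(Ax)\},$$

$$\text{(D)}\qquad \sup_{y^*\in Y^*}\{-g^*(y^*)-f^*(-A^*y^*)\},$$

where $f^*,g^*$ are the conjugate functions and $A^*$ is the adjoint of $A$. We write $\inf(\mathrm P)=\max(\mathrm D)$ when the two values agree and the supremum is attained.

Put $\Delta:=\operatorname{dom}g-A\operatorname{dom}f$. The constraint qualification of [4] is

$$\text{(GCQ)}\qquad 0\in\operatorname{icr}\Delta\quad\text{and}\quad M:=\operatorname{aff}\Delta\ \text{ is a closed subspace of }Y.$$

Here $\operatorname{icr}\Delta$ is the core of $\Delta$ relative to its affine hull. By definition, then, each $y\in M$ satisfies $y/m\in\Delta$ for all large integers $m$, so that

$$M=\bigcup_{m\ge1}m\Delta. \tag{2.1}$$

Condition (GCQ) is equivalent to the Attouch–Brezis requirement that the cone generated by $\Delta$ be a closed subspace [4, Prop. 3.4], but we do not use this.

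For $w=(x,z)\in W:=X\times Y$, set

$$h(w):=f(x)+g(z),\qquad Tw:=z-Ax.$$

Then $h$ is lower semicontinuous and convex, $T$ is continuous and linear, and $T(\operatorname{dom}h)=\Delta$. The definitions give

$$p:=\inf(\mathrm P)=\inf_{Tw=0}h(w),\qquad -g^*(y^*)-f^*(-A^*y^*)=\inf_{w\in W}\{h(w)-\langle y^*,Tw\rangle\}.$$

Hence no dual value exceeds $p$, and $\inf(\mathrm P)=\max(\mathrm D)$ holds trivially if $p=-\infty$. Under (GCQ) we have $0\in\Delta$, so $p<+\infty$. It therefore suffices, for finite $p$, to find $y^*\in Y^*$ such that

$$\langle y^*,Tw\rangle\le h(w)-p\qquad\text{for all }w\in\operatorname{dom}h. \tag{2.2}$$

We use three textbook facts; see, e.g., [5].

(a) *Baire's theorem.* A nonempty complete metric space is not a countable union of nowhere dense sets.

(b) *Separation.* If a convex set $G$ in a real topological vector space has nonempty interior and $a\notin G$, then some nonzero continuous linear functional $\ell$ satisfies $\ell\le\ell(a)$ on $G$.

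(c) *Extension.* A continuous linear functional on a subspace of a locally convex space has a continuous linear extension to the whole space.

## 3. Proof of strong duality.

We begin with Banach spaces, the setting of [4, Thm. 3.5], and then turn to Fréchet spaces. Closures and open subsets of $M$ are always taken relative to $M$.

### 3.1. $X$ and $Y$ are Banach spaces.

THEOREM 3.1. *Let $X,Y$ be real Banach spaces, let $A:X\to Y$ be continuous and linear, and let $f,g$ be proper, lower semicontinuous convex functions on $X,Y$, respectively. If* (GCQ) *holds, then* $\inf(\mathrm P)=\max(\mathrm D)$.

*Proof.* We may assume that $p$ is finite.

*Step 1.* The sets $C_n:=\{w\in W:\|w\|\le n,\ h(w)\le n\}$, $n\ge1$, are closed, bounded and convex, and their union is $\operatorname{dom}h$. By (2.1), the countably many sets $mTC_n$ cover the Banach space $M$. By (a), there is an $n$ such that, with $C:=C_n$, the closure of $TC$ contains an open ball $U$ of $M$.

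*Step 2.* We show that $U\subset TC$. Let $y_0\in U$. Given $y_{k-1}\in U$, the open set $2y_{k-1}-U$ contains $y_{k-1}\in\overline{TC}$, so it meets $TC$. Thus $2y_{k-1}=Tc_k+y_k$ for some $c_k\in C$ and $y_k\in U$. By induction,

$$y_0=T\Big(\sum_{j=1}^k2^{-j}c_j\Big)+2^{-k}y_k.$$

Since $C$ is bounded and $W$ is complete, $\sum_j2^{-j}c_j$ converges. Its sum $c$ lies in $C$, because $C$ is closed and convex. Since $U$ is bounded, $2^{-k}y_k\to0$, and so $y_0=Tc$.

*Step 3.* The convex set

$$G:=\{(Tw,t):w\in\operatorname{dom}h,\ t>h(w)\}\subset M\times\mathbb R$$

contains the open set $U\times(n,\infty)$ by Step 2, and it omits $(0,p)$ by the definition of $p$. By (b), there is a nonzero pair $(\varphi,s)\in M^*\times\mathbb R$ with

$$\varphi(Tw)\le s(t-p)\qquad\text{whenever }t>h(w).$$

Letting $t\to\infty$ gives $s\ge0$. If $s=0$, then $\varphi\le0$ on $\Delta$, hence on the subspace $M$ by (2.1). This forces $\varphi=0$, a contradiction. So $s>0$. Extend $\varphi/s$ to $y^*\in Y^*$ by (c) and let $t\downarrow h(w)$ to obtain (2.2). □

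We now compare this proof with earlier ones. Attouch and Brezis [1] use the Banach–Dieudonné–Krein–Šmulian theorem. Gowda and Teboulle [4] translate the problem, restrict it to $A^{-1}(M)$ and $M$, invoke the Robinson–Rockafellar theorem, and identify the restricted dual with (D).

The closest arguments are the direct ones. Rodrigues and Simons [11, Lem. 1] prove that $T\{h\le\gamma\}$ is a neighborhood of $0$ in $M$ for some $\gamma$. From such a neighborhood one derives an inequality $h(w)+K\|Tw\|\ge p$, and then a multiplier; see [13, Lems. 1 and 2, Thm. 4] for this scheme and [12] for a related treatment. Borwein and Zhu [2, Chap. 4], under the core condition, use convex-series closed sets to prove that the value function is continuous at $0$, and then take a subgradient there. Zălinescu [14] obtains more general results from open mapping theorems for convex relations.

The direct proofs also rest on Baire's theorem, a series, and the Hahn–Banach theorem. The proof above removes the two stages that connect these ingredients.

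(i) *Centering.* We do not normalize at a feasible point, check that the image of a truncated sublevel set is absorbing, or move its interior to the origin. Steps 1 and 2 are indifferent to the position of $U$.

(ii) *Estimation.* We need no penalty inequality and no continuity or subdifferentiability theorem for the value function. The ball $U$ serves only to give $G$ an interior point.

The individual steps have well-known sources. Step 2 is Banach's iteration from the open mapping theorem. Its conclusion is essentially Robinson's lemma [9, Lem. 1] and belongs to the theory of convex series of Lifshits [7] and Jameson [6]. The form used here, which cancels $U$ from $2U\subset TC+U$, follows Rådström's cancellation argument [8]. Step 3 is the usual multiplier argument, and the principle that an upper bound near one point suffices in the presence of a core condition is classical; cf. [10].

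### 3.2. $X$ and $Y$ are Fréchet spaces.

It is remarked in [4] that the theorem persists in Fréchet spaces; see [11] and [14] for proofs. Here bounded sets need not be large enough for Step 1. We therefore control one seminorm at a time and let the weights of the series vary, as in De Wilde's proof of the closed graph theorem [3]. Again no centering is needed.

THEOREM 3.2. *Theorem* 3.1 *remains true when $X$ and $Y$ are real Fréchet spaces.*

*Proof.* Step 3 applies unchanged once we find an integer $n$ such that the image under $T$ of the closed convex set $C:=\{w:h(w)\le n\}$ contains a nonempty open subset of $M$. By (2.1) and (a), we can fix $n$ so that $TC$ is nonmeager in $M$.

Let $(\|\cdot\|_k)$ and $(|\cdot|_k)$ be increasing sequences of seminorms defining the topologies of $W$ and $M$. Since $TC$ is nonmeager, for each $k\ge1$ there is an integer $r_k\ge1$ such that, with

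$$B_k:=\{c\in C:\|c\|_k\le r_k\},$$

the closure of $TB_k$ contains a nonempty open set $U_k\subset M$. After shrinking $U_k$ and enlarging $r_k$, we may also assume that $|\cdot|_k\le r_k$ on $U_k$.

We show that $U_1\subset TC$. Let $u_1\in U_1$ and $\mu_1:=1$, and suppose that $u_k\in U_k$ and $\mu_k>0$ have been chosen. For fixed $u\in U_{k+1}$, we have $(u_k-tu)/(1-t)\to u_k$ as $t\downarrow0$. So for all small $t\in(0,1)$ the open set $(u_k-tU_{k+1})/(1-t)$ meets $U_k$, and therefore meets $TB_k$. Choose such a $t$ with

$$\mu_{k+1}:=t\mu_k\le2^{-k}/r_{k+1}.$$

Then $u_k=(1-t)Tc_k+tu_{k+1}$ for some $c_k\in B_k$ and $u_{k+1}\in U_{k+1}$. Multiplying by $\mu_k$ and summing, we get

$$u_1=T\Big(\sum_{j=1}^k(\mu_j-\mu_{j+1})c_j\Big)+\mu_{k+1}u_{k+1}.$$

For $k\ge2$, both $\|(\mu_k-\mu_{k+1})c_k\|_k$ and $|\mu_ku_k|_k$ are at most $2^{1-k}$. As the seminorms increase, the series converges to some $c\in W$ and the remainder tends to $0$. The weights $\mu_j-\mu_{j+1}$ are positive and sum to $1$, so $c\in C$. Hence $u_1=Tc\in TC$. □
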